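# The Price of Shared Resources: A Tight Lower Bound for Efficient Adaptive Task Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Task Allocation (ATA) divides $B$ tasks among $n$ workers with unknown random computation times. Up to a term logarithmic in the horizon, its total time is within a factor $1+4\eta\ln B$ of the best fixed allocation, where $\eta$ measures the tails of the times relative to their means. Since ATA learns only the means, one might expect a more elaborate strategy to remove the logarithm. We show that when workers may slow down together, efficient strategies cannot even improve the leading constant of ATA. Under arbitrary dependence between workers, ATA achieves the factor $1+\eta\ln(2B)$. Assuming the randomized Almost-Exponential Time Hypothesis, every polynomial-time strategy can be forced to lose a factor $\eta(\ln B-10\ln\ln B)$ for superpolynomially many rounds. This holds even if the joint law is known, the workers are identically distributed, and their pairwise correlations tend to zero. A loss of $\frac12\eta\ln B$ persists with time and horizon $n^{B^\beta}$ for any $\beta<1/2$. We also prove an unconditional bound for horizons up to $n^2/B^5$.

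## 1 Introduction

We study the limits of a scheduling problem that arises in minibatch SGD and other iterative parallel methods. In the formulation of Maranjyan et al. (2025), a server coordinates $n$ workers as follows:

- Every round requires $B$ interchangeable tasks, such as stochastic gradients.
- The server assigns exactly $B$ tasks before the round begins, so no work is discarded.
- Task durations are random, with laws that the server does not know.
- The round ends when the last worker finishes its share.

Their algorithm, ATA, learns the mean durations and balances the mean loads. Its expected total time $\mathcal C_K$ over $K$ rounds satisfies
$$\mathcal C_K\le(1+4\eta\ln B)\,\mathcal C_K^*+\mathcal O(\ln K),$$
where $\mathcal C_K^*$ is the expected total time of the best fixed allocation. They suggest that reaching the factor $1$ would sacrifice computational efficiency, because the length of a round depends on the joint law of the workers. We ask how much of the gap between $1$ and $\eta\ln B$ an efficient strategy can close.

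### 1.1 A Motivating Example: Shared Switches

Contention for shared infrastructure is a familiar cause of stragglers (Dean & Barroso, 2013). Suppose that each worker sits behind a switch, and that switches are congested independently with probability $(\ln B)/B$. A task takes one unit of time, plus $\frac12\ln B$ if the switch is congested.

Give one task to each of $B$ workers. If they use different switches, some switch is congested with probability at least $1-1/B$, and the round lasts about $\frac12\ln B$. If they use the same switch, its expected length is $1+o(1)$. Each worker has the same distribution in both cases.

The server should therefore choose workers that stall together. With one known switch per worker, this is easy. We show that it becomes intractable when each worker depends on several resources.

### 1.2 Contributions

We determine the best factor available to efficient strategies for dependent workers, up to an additive $\mathcal O(\eta\ln\ln B)$. The lower bound is $\eta(\ln B-10\ln\ln B)$ (Theorem 4.3), and a short refinement of the analysis shows that ATA achieves $1+\eta\ln(2B)$ (Proposition 4.2). Improving on ATA by more than a constant factor requires time or horizon $n^{B^{1/2-o(1)}}$, whereas exhaustive search takes $n^{\mathcal O(B)}$.

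These lower bounds use a complexity hypothesis. Without one, we show that a smaller leading constant is incompatible with an additive term that is linear in $n$, as ATA's is (Theorem 4.5).

All our lower bounds use dependence between workers. They do not apply to independent workers.

## 2 Related Work

The closest works are Maranjyan et al. (2025) and Begunov et al. (2026). The former impose tail conditions on the marginals. Their maximal inequality is stated for independent variables, although its proof does not use independence. The latter assume independence, improve the regret bounds of ATA, and obtain the factor $1+4\varphi\ln\min\{n,B\}$, where $\varphi\le\eta$ tends to zero as $B$ grows with the pool fixed. Their lower bounds concern regret for the mean-based proxy loss. Ours concern the multiplicative factor for the true completion time, in the regime $n\ge B$.

For independent jobs with known laws, Gupta et al. (2021) give a constant-factor approximation of the expected makespan on unrelated machines. Dependence is therefore essential to a logarithmic lower bound with known laws. Agrawal et al. (2010) study the cost of ignoring correlations in stochastic optimization. Simchowitz et al. (2016) use dependent arms to make it statistically hard to identify the subset with the largest expected maximum.

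Our reduction passes through Minimum $k$-Union (Chlamtáč et al., 2017), a relative of Densest $k$-Subgraph. It uses three established tools:

- randomized graph products (Berman & Schnitger, 1992), applied to dense subgraphs by Manurangsi et al. (2021);
- birthday repetition (Aaronson et al., 2014), applied to dense subgraphs by Braverman et al. (2017) and Manurangsi (2026);
- the method of Kleitman & Winston (1982) for counting independent sets.

The counting in Lemma C.1 is inspired by Manurangsi's biclique count. Sparsifying his instances is another natural route to a bound against polynomial time. His reduction from an $m$-clause formula has size $2^{\tilde\Omega(m^{3/4})}$, however, and very large solutions. The $n^{B^{1/2-o(1)}}$ bound needs size $2^{\tilde{\mathcal O}(\sqrt m)}$ with $B$ nearly linear in $m$, so we give a direct construction.

## 3 Problem Setup

### 3.1 Task Allocation Protocol

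Let $X=(X_1,\dots,X_n)$ be a positive random vector with means $\mu_i$. In round $k$, the strategy selects
$$\boldsymbol a_k\in\mathcal A:=\{\boldsymbol a\in\mathbb N^n:\|\boldsymbol a\|_1=B\}.$$
Fresh independent copies $X^{(1)},\dots,X^{(B)}$ of $X$ are then drawn. The $u$-th task of worker $i$ takes time $X_i^{(u)}$, and the strategy observes the duration of every assigned task. Define
$$c(\boldsymbol a):=\mathbb E\Big[\max_i\sum_{u=1}^{a_i}X_i^{(u)}\Big],\qquad \mathcal C_K:=\sum_{k=1}^K\mathbb E[c(\boldsymbol a_k)],\qquad \mathcal C_K^*:=K\min_{\boldsymbol a\in\mathcal A}c(\boldsymbol a).$$

### 3.2 Modeling Assumptions

The times of each worker are i.i.d., but the coordinates of $X$ may be dependent. Write $\|Y\|_{\psi_1}:=\inf\{\lambda>0:\mathbb E e^{|Y|/\lambda}\le2\}$. Throughout, $\eta>0$ is a fixed rational number.

**Assumption 3.1.** For every $i$, we have $\|X_i-\mu_i\|_{\psi_1}\le\eta\mu_i$.

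Our computational assumption is the bounded-error version of the Almost-Exponential Time Hypothesis of Manurangsi (2026).

**Hypothesis 3.2 (Randomized Almost-ETH).** For no $\kappa>0$ can a bounded-error randomized algorithm decide 3SAT with $m$ clauses in time $\mathcal O(2^{m^{1-\kappa}})$.

The recent refutation of the classical Exponential Time Hypothesis, discussed in that paper, does not contradict Hypothesis 3.2.

### 3.3 Objective of the Allocation Algorithm

A strategy seeks a guarantee $\mathcal C_K\le\gamma\,\mathcal C_K^*+\mathcal E_K$. A lower bound on $\gamma$ must restrict $\mathcal E_K$, since a strategy could try every allocation and charge the search to the additive term. We therefore bound $\mathcal C_K/\mathcal C_K^*$ for all horizons up to a budget $T=T(n,B)\ge n$.

A strategy is **$T$-bounded** if it is a randomized algorithm that uses at most $(kT)^{\mathcal O(1)}$ steps in round $k$. All our instances have $n\ge B$, so this includes every strategy whose running time is polynomial in $n$, $B$ and $k$.

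## 4 Limits of Adaptive Task Allocation

We first describe the hard instances, and then state matching upper and lower bounds.

### 4.1 Reduction to Finding Compact Allocations

A **shared-resource instance** with parameters $(d,p,h)$ assigns to each worker a set of exactly $d$ resources. In each draw of $X$, the resources are congested independently with probability $p$, and
$$X_i=1+h\cdot\mathbf 1\{\text{some resource of worker }i\text{ is congested}\}.$$
All workers have the same marginal law. We choose the parameters through two auxiliary numbers $s$ and $g$:
$$p=\frac1{gs},\qquad 1\le h\le\eta\ln\frac sd,\qquad g\ge4h^2.\tag{1}$$

Call an allocation **compact** if it uses at least $B/g$ workers, and these workers together use at most $g^2s$ resources.

**Lemma 4.1** (Proof in Appendix A.1). *Under (1), Assumption 3.1 holds. Suppose also that some $B$ workers together use at most $2s$ resources. If a strategy plays a compact allocation during the first $T$ rounds with probability at most $1/g$, then*
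$$\mathcal C_K\ge(h-1)\,\mathcal C_K^*\qquad\text{for all }K\le T.$$

The sharp constant thus requires compact allocations to be hard to find even when $s/d=B^{1-o(1)}$.

### 4.2 Upper Bound on the Total Computation Time

ATA uses the proxy loss $\ell(\boldsymbol a):=\max_i a_i\mu_i$. The associated regret is $\mathcal R_K:=\sum_k\mathbb E[\ell(\boldsymbol a_k)]-K\min_{\boldsymbol a}\ell(\boldsymbol a)$.

**Proposition 4.2** (Proof in Appendix A.2). *Under Assumption 3.1, every strategy satisfies*
$$\mathcal C_K\le\big(1+\eta\ln(2B)\big)\big(\mathcal C_K^*+\mathcal R_K\big).$$

Theorem 6.1 of Maranjyan et al. (2025) gives $\mathcal R_K=\mathcal O(\ln K)$ for ATA, with an instance-dependent constant. Its probabilistic ingredients are confidence bounds for individual workers and a union bound, so it is unaffected by dependence between workers. On the instances above with $n\ge B$, it gives $\mathcal R_K=\mathcal O(nB\ln(2K))$.

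### 4.3 Lower Bound on the Total Computation Time

**Theorem 4.3** (Proof in Appendix A.3). *Assume Hypothesis 3.2, and choose $T$ and $\gamma$ in either of the following ways:*

- *(a) For a fixed $\beta\in(0,1)$,*
$$T=n^{(\ln n)^\beta},\qquad\gamma=\eta(\ln B-10\ln\ln B).$$
- *(b) For fixed $0<\beta<\beta'<1/2$,*
$$T=n^{B^\beta},\qquad\gamma=(1-\beta')\,\eta\ln B.$$

*For every $T$-bounded strategy, even one given a full description of the instance, there is a sequence of shared-resource instances satisfying Assumption 3.1, with $n\ge B\to\infty$, on which*
$$\mathcal C_K\ge\gamma\,\mathcal C_K^*\qquad\text{for all }K\le T.$$
*In case (a), these instances also have $n\le B^{1+o(1)}$, and all pairwise correlations are nonnegative and uniformly $o(1)$.*

**Remark 4.4.** Take $K=\lfloor T\rfloor$ in (a), and note that $\mathcal C_K^*\ge K$. It follows that, for any fixed $\epsilon,\kappa>0$, no polynomial-time strategy guarantees
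$$\mathcal C_K\le(1-\epsilon)\,\eta\ln B\cdot\mathcal C_K^*+(nB)^{\mathcal O(1)}K^{1-\kappa}$$
on all large instances of this kind. By Proposition 4.2, the optimal efficient factor is $(1+o(1))\,\eta\ln B$, and ATA attains it. Whether the exponent $1/2$ in (b) can be raised to $1$ remains open.

When the law must be learned, there is also an obstruction that needs no complexity hypothesis.

**Theorem 4.5** (Proof in Appendix A.4). *Let $B$ be sufficiently large and $n\ge B$. For every strategy that learns the dependence only from observed durations, regardless of its running time, there is a shared-resource instance satisfying Assumption 3.1 on which*
$$\mathcal C_K\ge\eta(\ln B-10\ln\ln B)\,\mathcal C_K^*\qquad\text{for all }K\le n^2/B^5.$$

Letting $n\to\infty$ shows that a smaller factor is incompatible with every additive term of the form $f(B)\,n^{2-\epsilon}\operatorname{polylog}K$.

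## 5 Theoretical Results

This section gives the construction behind Theorem 4.3.

### 5.1 The Starting Problem

The PCP theorem of Dinur (2007) maps a 3SAT formula with $m$ clauses, in polynomial time, to one with $m\operatorname{polylog}m$ clauses. Satisfiable formulas stay satisfiable. For unsatisfiable ones, at most a fraction $1-\delta$ of the new clauses can be satisfied, where $\delta\in(0,1)$ is an absolute constant.

Form a triangle for each new clause and join complementary literals. The result is a graph $G$ on $[M]$, with $M\le m\operatorname{polylog}m$ divisible by $3$, for which one of the following holds:

- **Yes:** $G$ has an independent set of size $M/3$.
- **No:** every independent set has size at most $(1-\delta)M/3$.

Under Hypothesis 3.2, no bounded-error algorithm distinguishes these cases in time $\mathcal O(2^{M^{1-\kappa}})$, for any $\kappa>0$.

### 5.2 Guarantees for the Construction

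All estimates below are for sufficiently large $M$. Set
$$t=\lceil\sqrt M\rceil,\qquad w=t\lceil\ln^2M\rceil,\qquad\theta=\delta/6.$$
Let $s$ be a power of two with $64t\le s\le2^M$, and let $g$ be the least power of two that is at least $(\log_2s)^3$. Define
$$r=\Big\lceil\frac{16}{\theta}\ln(64g^2)\Big\rceil,\qquad d=r\log_2(64g^2),\qquad v=g^2s,\qquad b=3wv,\qquad B=gb,$$
$$N=3^ws,\qquad\rho=\frac{(s/4)^d}{d!\binom Nd},\qquad n_0=\lceil2B/\rho\rceil.$$
Then $d\to\infty$, $d=\mathcal O(\ln^2M)$, $d\le s/4$ and $v\le N$. Since $(4\cdot3^w)^{-d}\le\rho\le1$, we also have
$$2B\le n_0\rho\le3B,\qquad\max\{N,n_0\}\le Be^{2wd}.\tag{2}$$

> **Algorithm 1: Constructing the workers**
>
> 1. For each resource $j\in[N]$, draw an independent uniform word $z_j\in[M]^w$.
> 2. Form a graph $H$ on $[N]$. Join $j\ne j'$ if some letter of $z_j$ is adjacent in $G$ to some letter of $z_{j'}$.
> 3. Draw $n_0$ uniform $d$-subsets of $[N]$, independently.
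> 4. For each draw that is an independent set of $H$, create a worker with that resource set.

**Proposition 5.1** (Proof in Appendix B). *Algorithm 1 runs in time polynomial in $Be^{2wd}$. With probability $1-o(1)$:*

- *in the Yes case, some $B$ workers together use at most $2s$ resources;*
- *in the No case, no allocation is compact.*

**Proof sketch.** In the Yes case, about $s$ words have all their letters in the large independent set. They are independent in $H$, and Step 3 places at least $B$ workers inside them.

In the No case, suppose that $t\approx\sqrt M$ words induce a subgraph of $H$ with small degrees. Their letters are then confined to sets of average size at most $(1-\delta/2)M/3$, and these sets have a short description. This is so unlikely that $H$ has no low-degree induced subgraph on $s/64$ or more vertices.

It follows that even a set of $g^2s$ resources contains exponentially fewer independent $d$-sets than the $s$ resources of the Yes case. Step 3 samples sparsely enough that no such set contains $B/g$ workers.

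## Appendix A. Proofs of the Results in Section 4

### A.1 Proof of Lemma 4.1

Let $q$ be the probability that a given worker is delayed, so that $\mu_i=1+hq$. By (1),
$$q\le dp\le e^{-h/\eta}/g,\qquad\text{and hence}\qquad hq/\eta\le qe^{h/\eta}\le1/g.$$
Since $g\ge4$,
$$\mathbb E e^{|X_i-\mu_i|/\eta}\le e^{hq/\eta}+qe^{h/\eta}\le e^{1/g}+1/g\le2.$$
Thus $\|X_i-\mu_i\|_{\psi_1}\le\eta\le\eta\mu_i$.

Give one task to each of $B$ workers that use at most $2s$ resources. A delay occurs with probability at most $2sp=2/g$, so $\min_{\boldsymbol a}c(\boldsymbol a)\le1+2h/g$.

Now let $\boldsymbol a$ be an allocation that is not compact. There are two cases:

- It uses fewer than $B/g$ workers. Then one of them receives more than $g$ tasks, and $c(\boldsymbol a)\ge g\ge h$.
- Its workers use more than $g^2s$ resources. Then one of their first tasks is delayed with probability at least $1-(1-p)^{g^2s}\ge1-e^{-g}$.

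In both cases, $c(\boldsymbol a)\ge(1-1/g)h$. In each round $k\le T$, the allocation is compact with probability at most $1/g$. Therefore
$$\frac{\mathcal C_K}{\mathcal C_K^*}\ge\frac{(1-1/g)^2\,h}{1+2h/g}\ge h\Big(1-\frac{2+2h}{g}\Big)\ge h-\frac{4h^2}{g}\ge h-1.\qquad\square$$

### A.2 Proof of Proposition 4.2

Fix $\boldsymbol a$ and put $L=\ell(\boldsymbol a)$. For $a_i>0$, let $Y_i=\sum_{u\le a_i}(X_i^{(u)}-\mu_i)$. Since $a_i\mu_i\le L$, convexity gives
$$\mathbb E e^{Y_i/(\eta L)}\le\mathbb E e^{|Y_i|/(\eta a_i\mu_i)}\le\frac1{a_i}\sum_{u\le a_i}\mathbb E e^{|X_i^{(u)}-\mu_i|/(\eta\mu_i)}\le2.$$
There are at most $B$ such workers. By Jensen's inequality,
$$c(\boldsymbol a)\le L+\mathbb E\max_iY_i\le L+\eta L\ln\sum_i\mathbb E e^{Y_i/(\eta L)}\le\big(1+\eta\ln(2B)\big)L.$$
Jensen's inequality also gives $\ell(\boldsymbol a)\le c(\boldsymbol a)$, so $K\min_{\boldsymbol a}\ell(\boldsymbol a)\le\mathcal C_K^*$. Summing over the rounds proves the claim. $\square$

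### A.3 Proof of Theorem 4.3

Use the parameters of Section 5.2 and set $p=1/(gs)$. Compute an integer $h$ with
$$\eta\ln(s/d)-2\le h\le\eta\ln(s/d).$$
Then (1) holds for large $M$, because $s/d\to\infty$ and $g\ge(\log_2s)^3$. It remains to choose $s$. Recall that $B=3wg^3s$.

**Parameters for (a).** Fix a rational $\sigma$ with $1/2<\sigma<1/(1+\beta)$, and let $s=2^{\lceil M^\sigma\rceil}$. Then
$$\ln B=(1+o(1))\ln s=\Theta(M^\sigma),\qquad wd=o(\ln B),\qquad g=\mathcal O(\ln^3B).$$
Hence $Bd/s=3wdg^3=o(\ln^{10}B)$. For large $M$, this gives
$$h-1\ge\eta\ln(s/d)-3\ge\eta(\ln B-10\ln\ln B).$$
By (2), $n_0\le B^{1+o(1)}$. Thus $\ln T=\mathcal O(M^{\sigma(1+\beta)})$ for every $n\le n_0$.

Two random $d$-subsets of $[N]$ share at least three resources with probability at most $(d^2/N)^3$. Since $n_0\le s^{1+o(1)}$ and $N\ge s$, with probability $1-o(1)$ no two workers do so. Write $x=1-p$. Two workers that share $j\le2$ resources have correlation
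$$\frac{x^{2d-j}-x^{2d}}{x^d(1-x^d)}=\frac{\sum_{i=d-j}^{d-1}x^i}{\sum_{i=0}^{d-1}x^i}\le\frac2d=o(1).$$

**Parameters for (b).** Fix a rational $\sigma\in(\beta,\beta')$. Let $s$ be the least power of two that is at least $M^{(1-\sigma)/(2\sigma)}$. The exponent exceeds $1/2$, so $s\ge64t$. Now $g$ and $d$ are polylogarithmic in $M$, and
$$B=M^{1/(2\sigma)+o(1)},\qquad s/d=B^{1-\sigma-o(1)}.$$
Hence $h-1\ge(1-\beta')\,\eta\ln B$ for large $M$. By (2), $\ln n_0\le M^{1/2+o(1)}$. Thus $\ln T\le M^{1/2+\beta/(2\sigma)+o(1)}$ for every $n\le n_0$.

In both cases, $h-1\ge\gamma$, and there is a constant $\kappa>0$ such that
$$\ln T+\ln(Be^{2wd})\le M^{1-\kappa}.\tag{3}$$

**The reduction.** Let $\mathcal I_M$ be the set of instances on resources $[N]$ with these parameters that satisfy:

- $B\le n\le n_0$;
- some $B$ workers together use at most $2s$ resources;
- in case (a), no two workers share more than two resources.

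Fix a $T$-bounded strategy. We claim that, for infinitely many $M$, there is an instance in $\mathcal I_M$ on which it plays a compact allocation within $T$ rounds with probability at most $1/g$. The theorem then follows from Lemma 4.1.

Suppose the claim is false. Given $G$, run Algorithm 1, and reject if it produces fewer than $B$ workers. Otherwise, simulate the strategy on the resulting instance for $T$ rounds, and repeat this $2g$ times independently. Accept if any allocation played is compact, which is checked by counting its workers and resources. The simulation can be exact because $1/p$ is a power of two.

In the Yes case, the instance belongs to $\mathcal I_M$ with probability $1-o(1)$, by Proposition 5.1 and the intersection estimate above. For large $M$, we therefore accept with probability at least $(1-o(1))(1-e^{-2})$. In the No case, Proposition 5.1 shows that we accept with probability $o(1)$.

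By (3), the procedure takes time $2^{\mathcal O(M^{1-\kappa})}$. Together with Section 5.1, this contradicts Hypothesis 3.2. $\square$

### A.4 Proof of Theorem 4.5

Set
$$d=1,\qquad g=\lceil\ln^3B\rceil,\qquad s=\frac B{2g^3},\qquad p=\frac1{gs},\qquad h=\lfloor\eta\ln s\rfloor.$$
For large $B$, condition (1) holds and $h-1\ge\eta(\ln B-10\ln\ln B)$. Let $T=\lfloor n^2/B^5\rfloor$.

For a $B$-subset $S\subseteq[n]$, consider the instance in which the workers in $S$ share one resource and every other worker has a private resource. Let $E_S$ be the event that some allocation in the first $T$ rounds uses at least two members of $S$. Since $B/g>g^2s$, playing a compact allocation in these rounds implies $E_S$.

Compare this with the instance in which all resources are private. Until two members of $S$ are selected together, the observations have the same law in both instances. Hence $E_S$ has the same probability in both.

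A run on the private instance does not depend on $S$, and each round uses at most $\binom B2$ pairs of workers. Averaging over a uniform $S$ gives
$$\mathbb E_S\,\mathbb P(E_S)\le T\binom B2\frac{B(B-1)}{n(n-1)}\le\frac{TB^4}{2n^2}\le\frac1{2B}\le\frac1g.$$
Fix an $S$ with $\mathbb P(E_S)\le1/g$ and apply Lemma 4.1. $\square$

## Appendix B. Proof of Proposition 5.1

The running time follows from (2). Uniform sampling is implemented by rejection, with negligible failure probability.

**Yes case.** Let $I$ be an independent set of $G$ of size $M/3$, and let $J=\{j:z_j\in I^w\}$. The set $J$ is independent in $H$, and $|J|$ is binomial with mean $s$. By Chebyshev's inequality, $s/2\le|J|\le2s$ with probability at least $1-4/s$.

On this event, $\binom{|J|}d\ge(s/4)^d/d!$, so each draw in Step 3 lies in $J$ with probability at least $\rho$. By (2) and the Chernoff bound, at least $B$ draws do so with probability at least $1-e^{-B/4}$. All of them become workers.

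**No case.** Fix a graph $H$ satisfying the conclusion of Lemma C.2, which holds with probability $1-o(1)$. Let $W$ be a set of $v$ resources. By Lemma C.3, each draw is an independent subset of $W$ with probability at most $4^{-d}\rho$. The probability that $W$ contains the resource sets of at least $b$ workers is therefore at most
$$\binom{n_0}b(4^{-d}\rho)^b\le\Big(\frac{e\,n_0\rho}{4^db}\Big)^b\le\Big(\frac{3eg}{4^d}\Big)^b\le e^{-b}=e^{-3wv}.$$
Here we used (2), $B=gb$ and $2^d\ge64g^2$.

There are at most $(eN/v)^v\le e^{2wv}$ choices of $W$. With probability at least $1-e^{-wv}$, every $b=B/g$ workers therefore use more than $v=g^2s$ resources. In that event, no allocation is compact. $\square$

## Appendix C. Technical Lemmas

Throughout this appendix, $G$ is a No instance. Call a $t$-subset $Q\subseteq[N]$ **sparse** if every vertex of $H[Q]$ has degree at most $\theta t-1$.

**Lemma C.1.** *A fixed $t$-subset $Q$ is sparse with probability at most $(3^{-w}e^{-\delta w/4})^t$.*

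*Proof.* A *certificate* is a pair $(F,\phi)$ with the following properties:

- $F$ is a graph on $Q$ whose closed neighborhoods $N_F[j]$ have size at most $\theta t$;
- $\phi:[M]\to Q\cup\{0\}$ is a map for which $\phi^{-1}(0)$ is independent in $G$.

Since $M\le t^2$ and $w\ge t\ln^2M$, the number of certificates is at most
$$2^{t^2}(t+1)^M\le(2t+2)^{t^2}\le e^{\delta wt/4}.$$

For $j\in Q$, put $A_j=\phi^{-1}(\{0\}\cup N_F[j])$. The certificate *fits* if $z_j\in A_j^w$ for all $j\in Q$. A letter $x$ with $\phi(x)\ne0$ belongs to at most $\theta t$ of the sets $A_j$. Hence
$$\frac1t\sum_{j\in Q}|A_j|\le\frac{(1-\delta)M}3+\theta M=\frac{(1-\delta/2)M}3.$$
By the AM–GM inequality, a fixed certificate fits with probability
$$\prod_{j\in Q}\Big(\frac{|A_j|}M\Big)^w\le3^{-wt}e^{-\delta wt/2}.$$

It remains to show that some certificate fits whenever $Q$ is sparse. Take $F=H[Q]$, and define $\phi(x)$ by the first rule that applies:

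1. If a $G$-neighbor of $x$ occurs in $z_j$ for some $j\in Q$, let $\phi(x)$ be such a $j$.
2. If $x$ itself occurs in one of these words, let $\phi(x)=0$.
3. Otherwise, let $\phi(x)$ be any element of $Q$.

Every letter mapped to $0$ occurs in the words, while none of its neighbors does. Thus $\phi^{-1}(0)$ is independent. If $x$ occurs in $z_j$ and $\phi(x)=j'\ne0$, then rule 1 was used, so $j'=j$ or $j'$ is adjacent to $j$ in $H$. Every letter of $z_j$ therefore lies in $A_j$. A union bound over certificates completes the proof. $\square$

**Lemma C.2.** *With probability $1-o(1)$, every $U\subseteq[N]$ with $|U|\ge s/64$ contains a vertex with at least $\theta|U|/16$ neighbors in $U$.*

*Proof.* Suppose that $U$ violates the conclusion. Sample $t$ vertices from $U$ without replacement, which is possible because $s\ge64t$. Let $\tau=\lceil\theta t/2\rceil$.

Given the vertex in one position of the sample, any $\tau$ specified other positions all hold neighbors of it with probability at most $(\theta/8)^\tau$. The probability that some sampled vertex has at least $\tau$ sampled neighbors is thus at most
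$$t\binom t\tau(\theta/8)^\tau\le t(e/4)^\tau\le\tfrac12.$$
Since $\tau\le\theta t$, at least half of the $t$-subsets of $U$ are sparse. So $H$ has at least $\frac12\big(s/(64t)\big)^t$ sparse sets.

By Lemma C.1, the expected number of sparse sets is at most
$$\binom Nt\big(3^{-w}e^{-\delta w/4}\big)^t\le\Big(\frac{s\,e^{1-\delta w/4}}t\Big)^t.$$
Markov's inequality bounds the probability that a violating set exists by $2(64e^{1-\delta w/4})^t=o(1)$. $\square$

The last lemma applies the method of Kleitman & Winston (1982).

**Lemma C.3.** *If $H$ satisfies the conclusion of Lemma C.2, then every $v$-subset $W\subseteq[N]$ contains at most $(s/16)^d/d!$ independent $d$-sets.*

*Proof.* Let $D\subseteq W$ be an independent $d$-set. Start with $U=W$ and $R=\emptyset$. While $|R|<r$, select a vertex $j$ of maximum degree in $H[U]$, breaking ties by index, and proceed as follows:

- If $j\notin D$, delete $j$ from $U$.
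- If $j\in D$, add $j$ to $R$, and delete $j$ and its neighbors from $U$.

Since $D$ is independent, $D\setminus R\subseteq U$ throughout. As $r\le d$, the process reaches $|R|=r$. The final set $U$ is determined by $R$, because a selected vertex belongs to $D$ exactly when it belongs to the final $R$.

While $|U|\ge s/64$, each addition to $R$ removes at least a fraction $\theta/16$ of $U$. Moreover,
$$v(1-\theta/16)^r\le\frac v{64g^2}=\frac s{64}.$$
The final set $U$ therefore has at most $s/64$ elements.

The set $D$ is specified by $R$ and by $d-r$ elements of this final set. The number of possibilities is at most
$$\binom vr\binom{s/64}{d-r}\le\frac{2^d}{d!}\,(64g^2)^r\Big(\frac s{64}\Big)^d=\frac{(s/16)^d}{d!},$$
where the equality uses $(64g^2)^r=2^d$. $\square$
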